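\documentclass[10pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}
\newcommand{\done}{\hspace{\fill}$\Diamond$}

\begin{document}

\title{A Sharp Bound on the Number of Identifying Frequencies for LFT Structured Descriptor Systems under a Row Rank Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of frequency response samples needed to single out a prescribed, globally identifiable parameter value is studied for continuous time descriptor systems whose matrices are a linear fractional transformation (LFT) of $q$ parameters. The full normal row rank condition of Zhou (arXiv:2206.10814) is assumed, and finitely many singular frequencies are excluded. Counting unknowns against equations on every parameter subspace gives a lower bound $L$ on this number. The largest number of frequencies that can be necessary when $L\le\ell$ is determined exactly for all $q$ and $\ell$. It is expressed by the Kruskal--Katona function, has the order $\ell\ln q/\ln\ell$ for integers $2\le\ell\le q$, and is attained by stable single input systems. For rational data, a deterministic polynomial time algorithm is given that never exceeds it. The worst case of Zhou's recursive frequency search, over all systems and all resolutions of ties, is also determined exactly for these integers. It is larger by a factor of order $\ln\ell$ when $\ell\le\sqrt q$. Finally, finding the minimum for an individual system is shown to be at least as hard as testing whether a symbolic determinant vanishes.
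\end{abstract}

\section{Introduction}

A frequency domain experiment excites a plant at finitely many frequencies, and these must be selected before any estimate is computed \cite{ps}. When the plant has a known structure and only $q$ parameters are missing, a natural guess for the number of frequencies is the number of unknowns divided by the number of equations that one frequency supplies. Equations from different frequencies need not be independent, however, and some dependencies persist whichever frequencies are selected.

For descriptor systems with a linear fractional transformation (LFT) structure, Zhou \cite{zhou} reduces global identifiability from finitely many frequencies to a rank test, provided that an associated transfer function matrix (TFM) has full normal row rank (FNRR). That work also proposes a recursive search, which repeatedly adds a frequency giving the largest increase in rank. The search is shown to terminate, but its length is not compared with the minimum. The later works \cite{zhou24,zhouli} deal with estimation from slowly sampled data and with recovery from prescribed tangential interpolations.

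Several general bounds are relevant here. For analytic models, $2q+1$ generic experiments are as informative as all experiments \cite{sontag}, and $q+1$ generic measurements determine a prescribed point of a $q$ dimensional algebraic model \cite{ggu}. These bounds do not use the fact that one experiment may supply many equations. If $L$ denotes the number of experiments suggested by counting equations, the usual analysis of greedy covering \cite{wolsey,slavik} gives about $L+L\ln(q/L)$. For a group invariant irreducible family of subspaces in an irreducible module, Taveira Blomenhofer and Casarotti \cite{bc}, extending arguments of {\AA}dlandsvik and Nenashev, obtain a bound that reads $L+q/L$ in this notation. The latter has the right order when $q$ is at most about $L^2$.

In this paper, we determine the exact worst case under the assumptions of \cite{zhou}, in continuous time. Among systems with $q$ parameters and $L\le\ell$, the largest number of frequencies that can be necessary is an explicit integer $\nu(q,\ell)$, of order $\ell\ln q/\ln\ell$ for integers $2\le\ell\le q$. For $q=\ell^3$, for instance, it is less than $3\ell$ once $\ell\ge3$, while the two bounds above have the orders $\ell\ln\ell$ and $\ell^2$. We construct stable systems that need $\nu(q,\ell)$ frequencies, as well as a deterministic algorithm, polynomial time for rational data, that never uses more. The search of \cite{zhou}, with unfavorable ties, can be as long as the greedy covering analysis permits. Hence, for $2\le\ell\le\sqrt q$, its worst case can be improved by a factor of order $\ln\ell$, and by no more.

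The main tool is a lemma on symmetric polynomial maps. Its existence part is a close relative of Green's hyperplane restriction theorem \cite{green,caviglia}, and our extremal systems are analogues of the monomial ideals that are extremal there. The proof borrows the exchange argument of algebraic shifting \cite{bk}, and the idea of raising ranks by local changes of variables \cite{geelen}. What is added is that shifting can be confined to polynomially many sets, with only two variables generic at a time. To our knowledge, this algorithmic form and the resulting exact frequency count are new.

The notation is as follows. $[n]$ is the set $\{1,\dots,n\}$, and an $M$-set is a set of $M$ positive integers. The $k$-th unit vector is $e_k$. ${\bf col}$ stacks matrices vertically, and ${\bf vec}$ stacks the columns of a matrix. We write $f\asymp g$ when $f/g$ lies between two positive absolute constants. All proofs are collected in the appendix.

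\section{Problem Formulation and Preliminaries}

Consider the descriptor system $\bf\Sigma$ of \cite{zhou} in continuous time, with $m_x\ge1$ states,
\[
E\dot x=A(\theta)x+B(\theta)u,\qquad y=C(\theta)x+D(\theta)u,
\]
\[
\begin{bmatrix}A(\theta)&B(\theta)\\ C(\theta)&D(\theta)\end{bmatrix}
=\begin{bmatrix}A_{xx}&B_{xu}\\ C_{yx}&D_{yu}\end{bmatrix}
+\begin{bmatrix}B_{xv}\\ D_{yv}\end{bmatrix}[I-P(\theta)D_{zv}]^{-1}P(\theta)\begin{bmatrix}C_{zx}&D_{zu}\end{bmatrix}.
\]
Here $P(\theta)=\sum_{k=1}^q\theta_kP_k$, the vector $\theta\in{\bf\Theta}\subseteq\R^q$ is unknown, and all other data are real and known. For $a\in\{y,z\}$ and $b\in\{u,v\}$, put $G_{ab}(\lambda)=D_{ab}+C_{ax}(\lambda E-A_{xx})^{-1}B_{xb}$. The TFM of $\bf\Sigma$ is then
\[
H(\lambda,\theta)=G_{yu}+G_{yv}[I-P(\theta)G_{zv}]^{-1}P(\theta)G_{zu}.
\]
A value $\theta^{[0]}\in{\bf\Theta}$ is prescribed, and the following assumptions are in force throughout.
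\begin{itemize}
\item[\bf A1)] $\bf\Theta$ is open and convex, $0\in{\bf\Theta}$, and $\det(\lambda E-A(\theta))\not\equiv0$ for all $\theta\in{\bf\Theta}$.
\item[\bf A2)] $I-P(\theta)D_{zv}$ is invertible for all $\theta\in{\bf\Theta}$.
\item[\bf A3)] $G_{zu}(\lambda)$ has FNRR.
\item[\bf A4)] $H(\lambda,\theta)\not\equiv H(\lambda,\theta^{[0]})$ for all $\theta\in{\bf\Theta}\setminus\{\theta^{[0]}\}$.
\end{itemize}

\begin{definition}
A frequency $\omega\in\R$ is admissible if $j\omega E-A_{xx}$ and $j\omega E-A(\theta^{[0]})$ are invertible and $G_{zu}(j\omega)$ has full row rank. A set of admissible frequencies is identifying if no $\theta\in{\bf\Theta}\setminus\{\theta^{[0]}\}$ satisfies $H(j\omega,\theta)=H(j\omega,\theta^{[0]})$ at all of them. The least size of an identifying set is denoted by $N^\star$.
\end{definition}

Only finitely many frequencies are inadmissible. Define
\[
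F(\lambda)=G_{yv}(\lambda)[I-P(\theta^{[0]})G_{zv}(\lambda)]^{-1},\qquad
\mathcal N(\omega)=\{\xi\in\R^q\mid F(j\omega)P(\xi)=0\}.
\]
The next lemma is essentially the rank test of \cite[Theorem 1]{zhou}, written in parameter coordinates.

\begin{lemma}\label{lem:test}
Admissible frequencies $\omega_1,\dots,\omega_N$ are identifying if and only if $\bigcap_i\mathcal N(\omega_i)=\{0\}$. There is a real matrix polynomial $W(w)$ of degree at most $m_x$, without nonzero constant null vectors, such that $\mathcal N(\omega)=\ker W(\omega)$ for every admissible $\omega$.
\end{lemma}

\begin{definition}
For a subspace $\V\subseteq\R^q$, let $r(\V)=\max_{w\in\R}\dim W(w)\V$. The equation count of $\bf\Sigma$ at $\theta^{[0]}$ is
\[
L=\max_{\V\ne\{0\}}\frac{\dim\V}{r(\V)}.
\]
\end{definition}

The maximum defining $r(\V)$ is attained at all but finitely many $w$, so it does not depend on the choice of $W$. One frequency imposes at most $r(\V)$ independent real equations on $\V$. Therefore $1\le L\le N^\star$. Three questions are addressed.
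\begin{itemize}
\item How large can $N^\star$ be, given $q$ and a bound on $L$?
\item Can that many identifying frequencies be found deterministically in polynomial time?
\item How does the recursive search of \cite{zhou} compare?
\end{itemize}

All our examples come from one construction. Let $Y(w)$ be a real matrix polynomial of degree $d$, with $q$ columns and without nonzero constant null vectors. Take $E=I$ and a stable realization $(A_{xx},B_{xv},C_{yx})$ of $Y(-\lambda^2)/(\lambda+1)^{2d+1}$. Let $P(\theta)=\theta$, ${\bf\Theta}=\R^q$ and $D_{zu}=1$, and let the remaining matrices be zero. The resulting system ${\bf\Sigma}_Y$ is stable, has a single input, and satisfies A1)--A4) at every $\theta^{[0]}$. All frequencies are admissible for it, and
\begin{equation}\label{eq:real}
H(\lambda,\theta)=\frac{Y(-\lambda^2)\,\theta}{(\lambda+1)^{2d+1}},\qquad \mathcal N(\omega)=\ker Y(\omega^2).
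\end{equation}
In particular, $r(\V)$ may be computed with $Y$ in place of $W$.

Some facts about set systems are also needed. For $M$-sets $S=\{s_1<\dots<s_M\}$ and $T=\{t_1<\dots<t_M\}$, write $S\preceq T$ if $s_k\le t_k$ for every $k$. A finite nonempty family $\B$ of $M$-sets is \emph{shifted} if $S\preceq T\in\B$ implies $S\in\B$. Its members that do not contain $1$ form the family $\B^+$. The shadow $\partial\mathcal F$ of a family $\mathcal F$ of $M$-sets consists of the $(M-1)$-subsets of its members. Every integer $b\ge1$ has a unique expansion $b=\sum_{i=k}^M\binom{c_i}{i}$ with $c_M>\dots>c_k\ge k\ge1$. Put $\partial_M(b)=\sum_{i=k}^M\binom{c_i}{i-1}$.

\begin{lemma}[Kruskal--Katona and Lov\'asz; see \cite{bollobas,lovasz}]\label{lem:kk}
A family $\mathcal F$ of $b\ge1$ $M$-sets satisfies $|\partial\mathcal F|\ge\partial_M(b)$. Equality holds for an initial segment of the colexicographic order, and its shadow is again an initial segment. If $b=\binom zM$ with a real $z\ge M$, then $|\partial\mathcal F|\ge\binom z{M-1}$.
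\end{lemma}

\section{Worst-Case Number of Frequency Samples}

For integers $M,q\ge1$ and a real $\ell\ge1$, define
\begin{equation}\label{eq:nu}
\Lambda_M(q)=\min\left\{1+\frac{\partial_M(b)}{b}\;\middle|\; b\ge1,\ b+\partial_M(b)\le q\right\},\qquad
\nu(q,\ell)=\min\{M\ge1\mid\Lambda_M(q)>\ell\}.
\end{equation}
An empty minimum is $\infty$. Since $\partial_M(b)\ge M$, we have $\Lambda_q(q)=\infty$, and so $\nu(q,\ell)\le q$.

\begin{lemma}\label{lem:Lambda}
$\Lambda_M(q)$ is the least value of $|\B|/|\B^+|$ over the shifted families of at most $q$ $M$-sets. For an integer $t\ge1$, the inequality $\Lambda_M(q)\le1+M/t$ holds if and only if $q\ge\binom{M+t}{t}$.
\end{lemma}

Set systems enter for the following reason. If no $M$ frequencies are identifying, an undetected parameter direction can be chosen as a symmetric polynomial function of the frequencies. The next lemma shows that fixing one argument of such a function loses only a small fraction of a suitable subspace. A single frequency therefore supplies few equations on that subspace.

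\begin{lemma}\label{lem:shift}
Let $g\not\equiv0$ be a symmetric polynomial map from $\R^M$ to a real vector space of dimension at most $q$. Let its degree in each variable be at most $\Delta\ge1$. Put $n=M+q$ and $K=2q\Delta n^9+1$. Then there are a subspace $\V\ne\{0\}$ and a set $\mathcal R\subseteq[K]^{M-1}$ of at most $q$ tuples with the following properties.
\begin{itemize}
\item[(i)] $g(w,R)\in\V$ for all $w\in\R$ and $R\in\mathcal R$.
\item[(ii)] For all but finitely many $w$, the span of $\{g(w,R)\mid R\in\mathcal R\}$ has codimension at most $\dim\V/\Lambda_M(q)$ in $\V$.
\end{itemize}
Given a point of $[K]^M$ at which $g$ is nonzero, such a set $\mathcal R$ can be found deterministically, with a number of arithmetic operations and evaluations of $g$ on $[K]^M$ that is polynomial in $n$ and $\Delta$.
\end{lemma}

To apply this lemma, for $X=(w_1,\dots,w_M)$ let $\Gamma_m(X)$ be the leading $m\times m$ block of $\sum_{i=1}^MW^T(w_i)W(w_i)$. Put $d_m(X)=\det\Gamma_m(X)$ and $d_0=1$. By Lemma \ref{lem:test}, admissible entries of $X$ are identifying exactly when $d_q(X)\ne0$. Let $g_m(X)\in\R^q$ be the last column of the adjugate of $\Gamma_m(X)$, padded with zeros. Its $m$-th entry is $d_{m-1}(X)$. Both $d_m$ and $g_m$ are symmetric, with degree at most $\Delta=2qm_x$ in each variable.

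\begin{lemma}\label{lem:step}
Assume that $L<\Lambda_M(q)$, $1\le m\le q$ and $d_{m-1}\not\equiv0$. Let $\mathcal R$ be given by Lemma \ref{lem:shift} for $g_m$. Then $d_m(w,R)\ne0$ for some $w\in[K]$ and $R\in\mathcal R$.
\end{lemma}

These lemmas lead to the main result.

\begin{theorem}\label{th:main}
Let $q\ge1$ be an integer and $\ell\ge1$ a real number. Among the systems with $q$ parameters that satisfy A1)--A4) and $L\le\ell$, the largest value of $N^\star$ is exactly $\nu(q,\ell)$. It is attained by a stable single input system of the form (\ref{eq:real}).

If $\ell$ is an integer with $2\le\ell\le q$, and $t$ is the largest integer with $\binom{t\ell}{t}\le q$, then
\begin{equation}\label{eq:bounds}
t(\ell-1)<\nu(q,\ell)\le(t+1)(\ell-1)\le(\ell-1)\left(1+\frac{\ln q}{\ln\ell}\right),
\qquad \nu(q,\ell)\asymp\frac{\ell\ln q}{\ln\ell}.
\end{equation}
\end{theorem}

A small extremal system illustrates the obstruction. Let the six parameters be the entries of a symmetric $3\times3$ matrix $\Xi(\theta)$, and let
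\[
H(\lambda,\theta)=(\lambda+1)^{-5}\,\Xi(\theta)\,{\bf col}\{\lambda^4,\lambda^2,1\}.
\]
Each frequency gives three independent real equations, and $L=2$. Yet for any two frequencies there is a real $\eta\ne0$ orthogonal to both vectors ${\bf col}\{\omega_i^4,-\omega_i^2,1\}$, and adding $\eta\eta^T$ to $\Xi$ changes neither response. Thus $N^\star=3=\nu(6,2)$.

According to Theorem \ref{th:main}, counting equations can underestimate $N^\star$ by a factor of order $\ln q$ when $L$ is bounded. When $L\ge q^{\varepsilon}$, the factor is only $O(1/\varepsilon)$. Neither statement involves the order of the system.

\section{Deterministic Selection of Frequency Samples}

For $M=N^\star$ the polynomial $d_q$ is nonzero, so $N^\star$ frequencies drawn independently from a density are identifying with probability one. A deterministic rule has no such automatic guarantee. Lemma \ref{lem:step} suggests the following procedure.

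\begin{itemize}
\item[\bf S1)] Set $M=1$.
\item[\bf S2)] Set $m=1$ and $X=(1,\dots,1)\in[K]^M$.
\item[\bf S3)] Starting from $X$, compute the set $\mathcal R$ of Lemma \ref{lem:shift} for $g_m$. Evaluate $d_m(w,R)$ for all $w\in[K]$ and $R\in\mathcal R$. If all the values vanish, increase $M$ by one and return to S2). Otherwise, replace $X$ by a point $(w,R)$ with a nonzero value.
\item[\bf S4)] If $m<q$, increase $m$ by one and return to S3).
\item[\bf S5)] Replace each entry of $X$ in turn by the least admissible positive integer that differs from the other entries and keeps $d_q(X)\ne0$. Output $X$.
\end{itemize}

\begin{theorem}\label{th:alg}
Under A1)--A4), this procedure returns an identifying set of at most $\nu(q,L)$ frequencies. This number equals one if $N^\star=1$, and otherwise is at most
\[
(N^\star-1)\left(1+\frac{\ln q}{\ln N^\star}\right).
\]
If the system matrices and $\theta^{[0]}$ are rational, the running time is polynomial in their encoding length.
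\end{theorem}

The procedure does not need to know $L$. It is within the factor $1+1/\varepsilon$ of the minimum whenever $N^\star\ge q^\varepsilon$. By Theorem \ref{th:main}, no selection rule of any kind has a better guarantee in terms of $q$ and $L$. The exponent in our running time bound is large, and no practical efficiency is claimed.

\section{Limits of the Recursive Search and of Exact Minimization}

In the present coordinates, the search of \cite[Section IV]{zhou} starts from $\mathcal Z_0=\R^q$. At step $k$ it selects an $\omega_k$ that minimizes the dimension of $\mathcal Z_k=\mathcal Z_{k-1}\cap\mathcal N(\omega_k)$, and it stops when $\mathcal Z_k=\{0\}$. No rule for ties is prescribed there.

For integers $2\le\ell\le q$, let $\gamma(q,\ell)$ be the number of steps in which the recursion
\begin{equation}\label{eq:rec}
q_0=q,\qquad q_k=q_{k-1}-\lceil q_{k-1}/\ell\rceil
\end{equation}
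reaches zero. This recursion is familiar from greedy set covering \cite{slavik}. The next theorem shows that the search can follow it exactly, even though each step optimizes over the whole frequency axis.

\begin{theorem}\label{th:greedy}
Let $2\le\ell\le q$ be integers. Under A1)--A4) and $L\le\ell$, every run of the recursive search uses at most $\gamma(q,\ell)$ frequencies. Conversely, for every sequence of distinct positive frequencies, there is a system ${\bf\Sigma}_Y$ with $q$ parameters and $L\le N^\star\le\ell$ on which the search uses exactly $\gamma(q,\ell)$ frequencies when ties are resolved in favor of the earliest member of the sequence. Moreover,
\[
(\ell-1)\ln\left(1+\frac{q}{\ell-1}\right)\le\gamma(q,\ell)\le\ell+\lceil\ell\ln(q/\ell)\rceil .
\]
\end{theorem}

Combining Theorems \ref{th:main} and \ref{th:greedy} gives $\gamma(q,\ell)/\nu(q,\ell)\asymp\ln\ell$ for $2\le\ell\le\sqrt q$. For example, let $q=10^6$ and suppose that $1000$ frequencies suffice. The recursive search may then select more than $6900$, while the procedure of Theorem \ref{th:alg} selects at most $1998$.

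The search is written in \cite{zhou} with a Smith--McMillan factor of $G_{yv}$. At admissible frequencies, the resulting null spaces agree with $\mathcal N(\omega)$ unless $j\omega$ is one of the finitely many zeros of $G_{yv}$. The largest rank available at a step is therefore the same in both formulations. The frequencies selected in our example are not zeros, so the example applies to the original formulation as well.

It remains to ask whether a deterministic polynomial time procedure could always return exactly $N^\star$ frequencies. Edmonds' problem \cite{edmonds} asks whether $\det(z_0A_0+\dots+z_NA_N)$ vanishes identically for given rational square matrices $A_k$. We know of no deterministic polynomial time algorithm for it, and one would imply circuit lower bounds \cite{ki}.

\begin{theorem}\label{th:edm}
Edmonds' problem reduces in polynomial time to the computation of $N^\star$ for systems ${\bf\Sigma}_Y$ with rational data.
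\end{theorem}

\section{Concluding Remarks}

For continuous time LFT structured descriptor systems that satisfy the FNRR condition and are globally identifiable at a prescribed value, the worst-case number of identifying frequencies has been determined exactly from the number of parameters and a bound on the equation count. This number can be reached in deterministic polynomial time for rational data, while maximizing the rank one frequency at a time can lose a logarithmic factor.

The results concern exact data, and they do not bound the sloppiness of the selected frequencies. It is also left open whether $N^\star$ can be approximated within an absolute constant, for all systems, in deterministic polynomial time.

\section*{Appendix: Proofs of the Technical Results}

\pf{Lemma \ref{lem:test}}
Subtracting the two LFTs gives, as in \cite{zhou},
\begin{equation}\label{eq:diff}
H(\lambda,\theta)-H(\lambda,\theta^{[0]})=F(\lambda)P(\theta-\theta^{[0]})[I-G_{zv}(\lambda)P(\theta)]^{-1}G_{zu}(\lambda).
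\end{equation}
Let $\omega$ be admissible. No $G_{ab}$ has a pole at $j\omega$. The identity
\[
\det(\lambda E-A(\theta))\det(I-P(\theta)D_{zv})=\det(\lambda E-A_{xx})\det(I-G_{zv}P(\theta))
\]
shows that $I-G_{zv}(j\omega)P(\theta^{[0]})$ is invertible, so $F$ has no pole there either. Moreover, $G_{zu}$ has a rational right inverse $G^R$ without a pole at $j\omega$. Multiplying (\ref{eq:diff}) on the right by $G^R[I-G_{zv}P(\theta)]$ shows that equal responses at $\omega$ imply $\theta-\theta^{[0]}\in\mathcal N(\omega)$.

Conversely, let $0\ne\xi\in\bigcap_i\mathcal N(\omega_i)$. For small $s\ne0$, the vector $\theta=\theta^{[0]}+s\xi$ lies in $\bf\Theta$, and the inverse in (\ref{eq:diff}) exists at every $j\omega_i$. Its responses therefore equal those of $\theta^{[0]}$ at these frequencies.

Finally,
\[
F(\lambda)=\big[D_{yv}+C(\theta^{[0]})(\lambda E-A(\theta^{[0]}))^{-1}B_{xv}\big][I-P(\theta^{[0]})D_{zv}]^{-1}.
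\]
Hence $\widetilde F(\lambda)=\det(\lambda E-A(\theta^{[0]}))F(\lambda)$ is a polynomial of degree at most $m_x$. Let the $k$-th column of $W(w)$ consist of the real and imaginary parts of ${\bf vec}(\widetilde F(jw)P_k)$. Then $\ker W(\omega)=\mathcal N(\omega)$ at admissible frequencies. A nonzero constant null vector $\xi$ would give $F(\lambda)P(\xi)\equiv0$, which contradicts A4) by (\ref{eq:diff}). \done

\pf{Lemma \ref{lem:Lambda}}
If $\B$ is shifted and $R\in\partial\B^+$, then $\{1\}\cup R\in\B$. Hence
\begin{equation}\label{eq:cone}
|\B|\ge|\B^+|+|\partial\B^+|,
\end{equation}
and the right side is at least $b+\partial_M(b)$ when $b=|\B^+|\ge1$.

Conversely, let $\mathcal F$ consist of the first $b$ $M$-subsets of $\{2,3,\dots\}$ in colexicographic order, and put $\B=\mathcal F\cup\{\{1\}\cup R\mid R\in\partial\mathcal F\}$. By Lemma \ref{lem:kk}, this family has $b+\partial_M(b)$ members and is closed under replacing an element $i+1$ by an absent element $i$. Such replacements generate the order $\preceq$. Thus $\B$ is shifted with $\B^+=\mathcal F$, and the first claim follows.

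If $q\ge\binom{M+t}{M}$, the family of all $M$-subsets of $[M+t]$ gives the ratio $1+M/t$. Now let $q<\binom{M+t}M$, and let $\B$ be shifted with $|\B|\le q$ and $|\B^+|=\binom zM$, $z\ge M$. By (\ref{eq:cone}) and Lemma \ref{lem:kk}, $|\B|\ge\binom{z+1}M$. Therefore $z+1<M+t$, and
\[
\frac{|\B|}{|\B^+|}\ge\frac{z+1}{z+1-M}>1+\frac Mt .
\]
This proves the second claim. \done

\pf{Lemma \ref{lem:shift}}
For an $M$-set $S$, let $h(S)$ be the number of $M$-sets $T\preceq S$. Put
\[
\D=\{S\subseteq[n]\mid |S|=M,\ h(S)\le n^3\}.
\]
This family is shifted.

\emph{Step 1: $|\D|\le2n^9$.}
Write the indicator word of an $M$-set $S$, up to its largest element, as $1^{\beta_0}0^{\alpha_1}1^{\beta_1}\cdots0^{\alpha_c}1^{\beta_c}$, where $c,\beta_0\ge0$ and $\alpha_i,\beta_i\ge1$ for $i\ge1$. Since $M$ is fixed, the pairs $(\alpha_i,\beta_i)$ determine $S$. Permuting letters inside the blocks $0^{\alpha_i}1^{\beta_i}$ produces sets $T\preceq S$. Hence $h(S)\ge\prod_i\binom{\alpha_i+\beta_i}{\alpha_i}\ge\prod_i(\alpha_i+\beta_i)$. Since
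\[
\sum_{\alpha,\beta\ge1}(\alpha+\beta)^{-3}=\zeta(2)-\zeta(3)<\tfrac12,
\]
we obtain $|\D|\,n^{-9}\le\sum_Sh(S)^{-3}\le\sum_{c\ge0}2^{-c}=2$.

\emph{Step 2: if $h(T)\le q$, and $T'\subseteq[n]$ arises from $T$ by exchanging at most one element, then $T'\in\D$.}
In increasing order, the elements satisfy $t'_{k-1}\le t_k$ for $2\le k\le M$. Given $S\preceq T'$, delete its largest element and insert the least positive integer $p$ that is then absent. The resulting set $\widetilde S$ has $\tilde s_k=k\le t_k$ for $k\le p$, and $\tilde s_k=s_{k-1}\le t'_{k-1}\le t_k$ for $k>p$. So $\widetilde S\preceq T$. Each $\widetilde S$ comes from at most $Mn$ sets $S$. Hence $h(T')\le Mnq\le n^3$.

\emph{Step 3: a local search.}
Order $M$-sets lexicographically, so that $S<T$ when the least element of their symmetric difference lies in $S$. This total order refines $\preceq$. For $a\in\R^n$ and $S\in\D$, define
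\[
g_S(a)=g\big((a_i)_{i\in S}\big),\qquad
\rho_S(a)={\rm rank}\{g_T(a)\mid T\in\D,\ T\le S\},\qquad
\Phi(a)=\sum_{S\in\D}\rho_S(a).
\]
Since $K>\Delta$, the map $g$ is nonzero at some point of $[K]^M$. Start from an $a\in[K]^n$ whose first $M$ entries form such a point, so that $\Phi(a)>0$. As long as $\Phi$ can be increased by changing two adjacent entries $(a_i,a_{i+1})$ within $[K]^2$, make such a change. There are at most $q|\D|$ changes. From now on, $a$ denotes the final point.

Fix $i\in[n-1]$, and replace $(a_i,a_{i+1})$ by indeterminates $(y,y')$. Let $\hat\rho_S$ be the corresponding ranks over the field $\R(y,y')$. No real substitution gives larger ranks. For each $S$ with $\hat\rho_S>0$, choose a nonzero minor of that order. The product of these minors has degree at most $q\Delta|\D|<K$ in each of $y$ and $y'$, so it is nonzero somewhere on $[K]^2$. At that point all the ranks $\hat\rho_S$ are attained simultaneously. Since $\Phi$ cannot be increased,
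\begin{equation}\label{eq:generic}
\rho_S(a)=\hat\rho_S\qquad\text{for all } S\in\D.
\end{equation}

Let $\B$ consist of those $S\in\D$ for which $g_S(a)$ is not in the span of $\{g_T(a)\mid T\in\D,\ T<S\}$. The vectors $g_S(a)$, $S\in\B$, are a basis of the space $\V$ spanned by all $g_S(a)$, $S\in\D$. We have $1\le|\B|\le q$. By (\ref{eq:generic}), for each $i$ the same family $\B$ is obtained if the selection is carried out over $\R(y,y')$.

\emph{Step 4: $\B$ is shifted.}
Suppose otherwise. Let $S$ be the lexicographically first member of $\B$ for which there is an $i$ with $i\notin S$, $i+1\in S$ and $S'=\tau S\notin\B$, where $\tau$ interchanges $i$ and $i+1$. By this choice, if $T\in\B$ and $T<S$, then every set below $T$ in the order $\preceq$ belongs to $\B$. For such $T$ we thus have $h(T)\le q$, and $\tau T\in\D$ by Step 2.

Work over $\R(y,y')$ for this $i$. Since $S'\in\D\setminus\B$, there are rational functions $c_T$ with
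\[
g_{S'}=\sum_{T\in\B,\ T<S'}c_T(y,y')\,g_T .
\]
Interchange $y$ and $y'$. Because $g$ is symmetric, this gives
\begin{equation}\label{eq:swap}
g_{S}=\sum_{T\in\B,\ T<S'}c_T(y',y)\,g_{\tau T}.
\end{equation}
As $S'<S$, every $\tau T$ appearing here lies in $\D$.

We claim that $T<S'$ implies $\tau T<S$. Let $p\in T$ be the least element of the symmetric difference of $T$ and $S'$. Then $p\ne i$, because $i\in S'$. If $p<i$ or $p>i+1$, then $p$ lies in $\tau T$ and is also the least element of the symmetric difference of $\tau T$ and $S$. If $p=i+1$, then $T$ contains both $i$ and $i+1$. In this case $\tau T=T$ agrees with $S$ below $i$ and contains $i$, which $S$ does not. This proves the claim. Consequently (\ref{eq:swap}) contradicts $S\in\B$.

\emph{Step 5: the set $\mathcal R$.}
Every $S\in\B$ now satisfies $\max S-M+1\le h(S)\le q$. Hence no member of $\B$ contains $n$. For $S\in\B$ with $1\in S$, put $R_S=(a_i)_{i\in S\setminus\{1\}}$, and let $\mathcal R$ consist of these tuples.

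Replace $a_n$ by an arbitrary real $w$. The basis vectors of $\V$ do not change. By (\ref{eq:generic}) with $i=n-1$, the rank of all $g_T$, $T\in\D$, remains at most $|\B|$. All these vectors therefore stay in $\V$. By Step 2, they include the vector indexed by $(S\setminus\{1\})\cup\{n\}$, which is $g(w,R_S)$. This proves (i).

At $w=a_1$, the $|\B|-|\B^+|$ vectors $g(w,R_S)$ are part of the basis. They are thus independent for all but finitely many $w$. Their span then has codimension $|\B^+|$ in $\V$, which is at most $|\B|/\Lambda_M(q)$ by Lemma \ref{lem:Lambda}. This proves (ii).

Finally, $h(S)$ counts increasing sequences with prescribed upper bounds, and can be computed by dynamic programming. The family $\D$ can therefore be listed by starting from $[M]$ and increasing one element by one at a time. Each round of Step 3 examines at most $nK^2$ points, with $|\D|$ rank computations for each. The total work is polynomial in $n$ and $\Delta$. \done

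\pf{Lemma \ref{lem:step}}
Suppose that all the stated values vanish. Since $K>\Delta$, we have $d_m(w,R)=0$ for all real $w$ and all $R\in\mathcal R$. The adjugate identity gives
\[
\sum_{i=1}^M\|W(w_i)g_m(X)\|_2^2=d_{m-1}(X)\,d_m(X).
\]
Hence $W(w)g_m(w,R)=0$ for these $w$ and $R$. By Lemma \ref{lem:shift}, for all but finitely many $w$, the matrix $W(w)$ annihilates a subspace of codimension at most $\dim\V/\Lambda_M(q)$ in $\V$. Thus $r(\V)\le\dim\V/\Lambda_M(q)<\dim\V/L$, contrary to the definition of $L$. \done

\pf{Theorem \ref{th:main}}
\emph{Upper bound.} Let $M=\nu(q,\ell)$, so that $L<\Lambda_M(q)$. Starting from $d_0=1$, Lemma \ref{lem:step} shows successively that $d_1,\dots,d_q$ are nonzero polynomials. Hence $d_q$ is nonzero at some tuple of distinct admissible frequencies, and $N^\star\le M$.

\emph{An extremal system.} If $\nu(q,\ell)=1$, take $Y=I_q$. Otherwise put $M=\nu(q,\ell)-1$ and $\Lambda=\Lambda_M(q)$, so that $\Lambda\le\ell$. By Lemma \ref{lem:Lambda}, there is a shifted family $\B$ with $p=|\B|\le q$ and $p/|\B^+|=\Lambda$.

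To $S=\{s_1<\dots<s_M\}$ attach the exponent vector $\mu(S)=(s_1-1,\dots,s_M-M)$. This is a bijection from the $M$-sets onto the nondecreasing vectors of nonnegative integers, and it turns $\preceq$ into the componentwise order. Moreover, $1\notin S$ exactly when all entries of $\mu(S)$ are positive. Let $f_S(z_1,\dots,z_M)$ be the sum of the distinct monomials whose exponents are a permutation of $\mu(S)$. Put $\mathcal P={\rm span}\{f_S\mid S\in\B\}$. This space has dimension $p$ and contains the constant $1$.

For $S\in\B^+$ and $w\in\R$, consider the symmetric polynomial
\[
f_{S,w}(z)=\frac{f_S(z)}{z_1\cdots z_M}\prod_{i=1}^M(z_i-w).
\]
Each of its monomials divides a monomial of $f_S$. Sorting exponents preserves the componentwise order, and $\B$ is shifted, so $f_{S,w}\in\mathcal P$. For fixed $w$, these $|\B^+|$ polynomials are independent. Identify $\R^p$ with the dual space of $\mathcal P$, and define a matrix polynomial by
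\[
Y_0(w)\xi={\bf col}\{\xi(f_{S,w})\mid S\in\B^+\}.
\]
It has rank $|\B^+|$ for every $w$.

Let $g(X)\in\R^p$ be the functional that evaluates a polynomial at $X=(w_1,\dots,w_M)$. The map $g$ is polynomial and symmetric, and its values span $\R^p$. It never vanishes, because $1\in\mathcal P$. By construction,
\begin{equation}\label{eq:null}
Y_0(w_i)\,g(w_1,\dots,w_M)=0,\qquad i=1,\dots,M.
\end{equation}

\emph{Its equation count.} For a subspace $\mathcal A\subseteq\R^p$, put $r_0(\mathcal A)=\max_w\dim Y_0(w)\mathcal A$ and $\phi(\mathcal A)=\dim\mathcal A-\Lambda r_0(\mathcal A)$. Choose a maximizer $\mathcal A$ of $\phi$ with the largest possible dimension.

Suppose that $\mathcal A\ne\R^p$. Then $g$ is not identically zero modulo $\mathcal A$. Apply Lemma \ref{lem:shift} in $\R^p/\mathcal A$, and let $\V\supsetneq\mathcal A$ be the inverse image of the subspace it provides. For all but finitely many $w$, the space $\V$ is spanned by $\mathcal A$, the vectors $g(w,R)$ with $R\in\mathcal R$, and at most $(\dim\V-\dim\mathcal A)/\Lambda$ further vectors. By (\ref{eq:null}),
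\[
r_0(\V)\le r_0(\mathcal A)+(\dim\V-\dim\mathcal A)/\Lambda .
\]
Hence $\phi(\V)\ge\phi(\mathcal A)$, which contradicts the choice of $\mathcal A$. The maximum of $\phi$ is therefore $\phi(\R^p)=p-\Lambda|\B^+|=0$. In other words, $\dim\mathcal A\le\Lambda r_0(\mathcal A)$ for every subspace $\mathcal A$.

Now put $Y={\rm diag}\{Y_0,I_{q-p}\}$. Given $\V\subseteq\R^p\oplus\R^{q-p}$, let $\mathcal A=\V\cap\R^p$. Then
\[
\max_w\dim Y(w)\V\ge r_0(\mathcal A)+\dim\V-\dim\mathcal A\ge\dim\V/\Lambda .
\]
So $Y$ has no nonzero constant null vector, and ${\bf\Sigma}_Y$ has $L\le\Lambda\le\ell$. By (\ref{eq:real}) and (\ref{eq:null}), any frequencies $\omega_1,\dots,\omega_M$, distinct or not, leave the nonzero direction ${\bf col}\{g(\omega_1^2,\dots,\omega_M^2),0\}$ undetected. Thus $N^\star\ge M+1=\nu(q,\ell)$.

The example following the theorem is the case in which $M=2$ and $\B$ consists of all $2$-subsets of $[4]$. Its matrix $\Xi$ lists the values of $\xi$ on the pairwise products of $1$, $z_1+z_2$ and $z_1z_2$.

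\emph{The estimates (\ref{eq:bounds}).} If $M\le t(\ell-1)$, then $\binom{M+t}t\le q$, and Lemma \ref{lem:Lambda} gives $\Lambda_M(q)\le1+M/t\le\ell$. If $M=(t+1)(\ell-1)$, then $\binom{M+t+1}{t+1}>q$, and the same lemma gives $\Lambda_M(q)>\ell$. The remaining estimates follow from $t\ge1$ and
\[
\ell^t\le\binom{t\ell}t\le q<\binom{(t+1)\ell}{t+1}\le(e\ell)^{t+1}.
\]
The theorem is proved. \done

\pf{Theorem \ref{th:alg}}
On entering S3) we have $d_{m-1}(X)\ne0$, hence $g_m(X)\ne0$, as Lemma \ref{lem:shift} requires. By Lemma \ref{lem:step}, $M$ is not increased once $\Lambda_M(q)>L$. Step S5) is therefore reached with $M\le\nu(q,L)\le q$ and $d_q(X)\ne0$. Each replacement there has to avoid only the other entries, at most $\Delta$ roots of a nonzero univariate polynomial, and the inadmissible frequencies. The output is identifying by Lemma \ref{lem:test}.

The function $\nu(q,\ell)$ is nondecreasing in $\ell$, and $L\le N^\star\le q$. The bounds in terms of $N^\star$ thus follow from $\nu(q,1)=1$ and from (\ref{eq:bounds}) with $\ell=N^\star$.

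For rational data, the polynomial $W$ of Lemma \ref{lem:test} is computable in polynomial time. Inadmissible frequencies are roots of two pencil determinants or of the numerator of a fixed nonzero maximal minor of $G_{zu}$, so there are polynomially many. Step S3) is executed at most $q^2$ times. All evaluation points are integers of polynomial size, and the numerical work consists of determinants and ranks of matrices evaluated at these points. The bit complexity is therefore polynomial. \done

\pf{Theorem \ref{th:greedy}}
Step $k$ of the search lowers the dimension by $r(\mathcal Z_{k-1})\ge\lceil\dim\mathcal Z_{k-1}/\ell\rceil$. The map $u\mapsto u-\lceil u/\ell\rceil$ is nondecreasing on the integers. Hence $\dim\mathcal Z_k\le q_k$, and at most $\gamma=\gamma(q,\ell)$ steps are made.

For the converse, let $\omega_1,\omega_2,\dots$ be the given sequence. Put $w_i=\omega_i^2$ for $i\le\gamma$, and choose $\ell$ further distinct positive numbers $w'_1,\dots,w'_\ell$. Let $r_k=q_{k-1}-q_k=\lceil q_{k-1}/\ell\rceil$, so that $r_1\ge r_2\ge\cdots$. Say that $c\in[q]$ has level $k$ if $q_k<c\le q_{k-1}$. Define an $r_1\times q$ matrix polynomial $Y$ by Lagrange interpolation, prescribing for each $c$ of level $k$ the values
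\[
Y(w_i)e_c=\begin{cases}0,&i<k,\\ e_{c-q_k},&i\ge k,\end{cases}
\qquad
Y(w'_l)e_c=\begin{cases}e_{\lceil c/\ell\rceil},&c\equiv l \pmod\ell,\\ 0,&\text{otherwise}.\end{cases}
\]
The columns of ${\bf col}\{Y(w'_1),\dots,Y(w'_\ell)\}$ are distinct unit vectors. Hence ${\bf\Sigma}_Y$ is well defined and has $N^\star\le\ell$.

All values prescribed for a column of level $k$ vanish below row $r_k$, so the interpolating column does too. Assume inductively that $\mathcal Z_{k-1}={\rm span}\{e_1,\dots,e_{q_{k-1}}\}$. Only columns of level at least $k$ act on this space, and so every frequency lowers its dimension by at most $r_k$. The frequency $\omega_k$ attains this value and leaves $\mathcal Z_k={\rm span}\{e_1,\dots,e_{q_k}\}$. The earlier frequencies do not lower it at all. The search therefore selects $\omega_1,\dots,\omega_\gamma$. Each $Y(w_k)$ has full row rank because of the columns of level one, so no $j\omega_k$ is a zero of $G_{yv}$.

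From (\ref{eq:rec}), $q_k\le qe^{-k/\ell}$. Thus $q_k\le\ell$ after $\lceil\ell\ln(q/\ell)\rceil$ steps, and at most $\ell$ steps remain. In the other direction, $\lceil u/\ell\rceil\le(u+\ell-1)/\ell$ gives
\[
q_k+\ell-1\ge(1-1/\ell)(q_{k-1}+\ell-1).
\]
Hence $\ell-1\ge(1-1/\ell)^\gamma(q+\ell-1)$. The lower bound on $\gamma$ follows from $-\ln(1-1/\ell)\le1/(\ell-1)$. \done

\pf{Theorem \ref{th:edm}}
Given $s\times s$ matrices $A_0,\dots,A_N$ with $N\ge1$, write $\xi={\bf col}\{\xi_0,\dots,\xi_N\}$ with $\xi_k\in\R^s$, and put
\[
Y(w)\xi={\bf col}\Big\{\sum_{k=0}^Nw^k\xi_k,\ \sum_{k=0}^NA_k\xi_k\Big\}.
\]
This $Y$ has no nonzero constant null vector, and a companion form realization of ${\bf\Sigma}_Y$ can be written down in polynomial time. Let $w_1,\dots,w_N\ge0$ be distinct, and write $\prod_i(w-w_i)=\sum_kz_kw^k$. The common null vectors of the $Y(w_i)$ are exactly those with $\xi_k=z_k\eta$ for all $k$, where $(\sum_kz_kA_k)\eta=0$. As the $w_i$ vary, $(z_0,\dots,z_{N-1})$ fills a set with nonempty interior, while $z_N=1$. Since $\det(\sum_kz_kA_k)$ is homogeneous, it is a nonzero polynomial if and only if $N^\star\le N$. \done

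\end{document}
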